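# The Optimizer Matters: ℓ₂-Regularized RMSProp Escapes the Curse of Dimensionality in Overparametrized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide network trained by gradient descent (GD) with an $\ell_2$ penalty behaves like a rotation-invariant kernel method. In practice, GD is usually replaced by RMSProp or Adam. We prove that this replacement changes the nonparametric rate of convergence. For a dense one-hidden-layer network of polynomial width with Gaussian initialization, trained on the penalized squared loss:

1. RMSProp and Adam soft-threshold the hidden weights. The network follows ridge regression with an explicit kernel that sheds high-order interactions as training proceeds.
2. With a suitable penalty and stopping time, they attain Stone's minimax rate $n^{-2s/(2s+q)}$ for sums of $s$-smooth functions of $q$ variables, whatever the input dimension $d$.
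3. GD, with the same network and objective, has worst-case error of order at least $n^{-2s/(2s+d-1)}$ at every iteration, already for functions of one coordinate.

ReLU covers all $s\le 2$, and its powers cover every $s$. In growing dimension, we give a target that RMSProp learns from $O(d\log d)$ samples, while every rotation-equivariant algorithm needs $\Omega(d^2)$.

## 1 INTRODUCTION

A statistical theory of neural networks should describe the estimator that training produces. Hu, Wang, Lin and Cheng (2021) gave such a description in the regression model
$$y_i=f^*(x_i)+\epsilon_i,\qquad i=1,\dots,n.\tag{1}$$
Here the $x_i\in\mathbb R^d$ are i.i.d. with law $P$. The noises are i.i.d. and independent of the design, with mean zero and variance $\sigma^2$. They showed that, over a window of iterations, $\ell_2$-regularized GD on a wide ReLU network reproduces ridge regression with the neural tangent kernel (NTK). It is therefore minimax optimal over the function space of that kernel.

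This does not explain good performance with many inputs. At a fixed smoothness, the rate of a rotation-invariant kernel method deteriorates with $d$, even if $f^*$ is very simple. The classical remedy is the interaction model of Stone (1985, 1994). If $f^*$ is a sum of $s$-smooth functions of $q$ variables each, the optimal squared error is $n^{-2s/(2s+q)}$, and $d$ disappears from the exponent. Least squares estimators over suitable network classes have this property (Bauer and Kohler, 2019; Schmidt-Hieber, 2020), but those results provide no training algorithm. Can a standard optimizer attain Stone's rate with an ordinary dense network and an isotropic initialization?

The experiments of Hu et al. suggest where to look. Their theorems concern GD, but their networks are trained by RMSProp. The regularized network beats NTK ridge regression on both simulated targets, $0$ and $x^\top x$, and both targets are additive. We show that the choice between these two optimizers can decide whether a wide network suffers from the curse of dimensionality.

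Our contributions are as follows.

- We prove that $\ell_2$-regularized GD on a wide network cannot exploit additive structure. On the sphere, its worst-case squared error over $s$-smooth functions of one coordinate is $\Omega(n^{-2s/(2s+d-1)})$ at every iteration.
- We determine the trajectories of $\ell_2$-regularized RMSProp and Adam on the same network. At time $t$, the hidden weights are the initial weights soft-thresholded at level $t$, and the output layer solves the corresponding ridge problem.
- We deduce that these optimizers attain $n^{-2s/(2s+q)}$ for every interaction order $q$, with no logarithmic loss. The bound holds for every design on the cube and needs only finite noise variance. Validation adapts to unknown $s$ and $q$.
- We prove a separation of $d\log d$ against $d^2$ samples. Its lower bound holds for GD at every width and depth, with or without feature learning.

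For example, take $s=2$, $q=1$ and $d=21$. The rate of GD is at best $n^{-1/6}$, while that of RMSProp is $n^{-4/5}$. The architecture, the initialization and the objective are all rotation invariant, so the gain is due to the optimizer.

## 2 RELATED WORKS

**Neural Tangent Kernel.** Following Jacot et al. (2018) and Hu et al. (2021), optimal kernel rates have been proved for deeper networks, smaller widths and data-driven stopping rules (Yang and Li, 2024; Zhou et al., 2026; Nguyen and Mücke, 2026). These are the rates of the kernel present at initialization. Lewkowycz and Gur-Ari (2020) showed that, under GD, an $\ell_2$ penalty only rescales the kernel of an infinitely wide homogeneous network. Littwin and Yang (2023) derived infinite-width limits for adaptive optimizers. In our setting the penalty changes the shape of the kernel, and with it the rate.

**Nonparametric Regression.** The closest algorithmic results are those of Kohler and Krzyżak (2022) and Drews and Kohler (2023). They obtain rates close to $n^{-1/(1+q)}$ for interaction models by GD, with one subnetwork for each set of $q$ inputs. Sparse random features are also known to generate additive kernels (Harris, 2019; Hashemi et al., 2023). In all these works the structure is put in by hand. We know of no earlier proof that a standard optimizer attains Stone's rate with a dense, isotropically initialized network.

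**Adaptive Optimizers.** RMSProp (Tieleman and Hinton, 2012) and Adam (Kingma and Ba, 2015) approach sign descent for small steps (Ma et al., 2022). For these methods an $\ell_2$ penalty differs from weight decay (Loshchilov and Hutter, 2019), and it has been observed to produce sparse networks (Yaguchi et al., 2018; Mehta et al., 2019). We derive a sparsity pattern exactly at large width and find its statistical consequences. Lower bounds from rotation equivariance go back to Ng (2004). Our Theorem 4.2 adapts the argument of Li et al. (2021).

## 3 PRELIMINARIES

**Notation.** For functions, $\|\cdot\|_2$ is the $L_2(P)$ norm and $\|\cdot\|_K$ is the norm of the reproducing kernel Hilbert space (RKHS) of a kernel $K$. We write $\|y\|_n^2=n^{-1}\sum_i y_i^2$, with inner product $\langle\cdot,\cdot\rangle_n$. The truncation of $f$ to $[-M,M]$ is $[f]_M$. Inputs lie in $\mathcal X=\{x:\|x\|_2\le\sqrt d\}$, which contains $[-1,1]^d$. We put $z=(1,x)$, with coordinates indexed by $0,\dots,d$.

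For $s>0$, let $j=\lceil s\rceil-1$. The norm $\|g\|_{C^s}$ is the largest of the sup norms of the derivatives of order at most $j$ and the $(s-j)$-Hölder constants of the derivatives of order $j$. The interaction model is
$$\mathcal F_{s,q}=\Big\{\sum_{I\subset\{1,\dots,d\},\,|I|=q} g_I(x_I)\ :\ \|g_I\|_{C^s(\mathbb R^q)}\le1\Big\}.$$
Its members are bounded by $2^d$. For uniform design on the cube and Gaussian noise, no estimator has worst-case squared error of smaller order than $n^{-2s/(2s+q)}$ (Stone, 1982).

**Neural Network Setup.** Let $\varphi(u)=\max\{u,0\}^\kappa$ for an integer $\kappa\ge1$, with $\varphi'(0)=0$. ReLU is the case $\kappa=1$. Put $\alpha=2\kappa+1$. The network and the objective are
$$f_{W,a}(x)=\frac{\rho}{\sqrt m}\sum_{r=1}^m a_r\varphi(w_r^\top z),\qquad 
\Phi(W,a)=\frac12\|y-f_{W,a}\|_n^2+\frac{\rho^2\lambda}{2}\big(\|W\|_F^2+\|a\|_2^2\big),\tag{2}$$
where $0<\lambda\le1$. The initial weights are independent, with $w_r(0)\sim N(0,I_{d+1})$ and $a_r(0)\sim N(0,1/m)$.

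Any multiplier $\rho\in[1,\sqrt m]$ is allowed. The value $\rho=\sqrt m$ gives the standard parametrization. The value $\rho=1$ gives the NTK scaling with a small initial output layer. All parameters are trained with one step size $\eta$, and $f_k$ denotes the network after $k$ steps.

**Gradient Descent, RMSProp and Adam.** Let $\theta$ be any single parameter, and let $g_k=\partial\Phi/\partial\theta$ at step $k$. GD sets $\theta_{k+1}=\theta_k-\eta g_k$. The adaptive update is
$$\theta_{k+1}=\theta_k-\eta u_k,\qquad u_k=\frac{\bar g_k}{\sqrt{v_k}+\delta},\tag{3}$$
$$\bar g_k=(1-\beta_1)\sum_{j=0}^k\beta_1^{k-j}g_j,\qquad v_k=(1-\beta_2)\sum_{j=0}^k\beta_2^{k-j}g_j^2 .$$
Here $\delta\ge0$ and $0/0=0$. The constants $\beta_1\ge0$ and $\beta_2$ are fixed, with $\beta_1^2<\beta_2<1$, which includes the usual defaults. RMSProp has $\beta_1=0$. Adam divides $\bar g_k$ by $1-\beta_1^{k+1}$ and $v_k$ by $1-\beta_2^{k+1}$. Our results hold with or without these corrections.

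**Kernel Ridge Regression with the Thresholded Kernel.** Let $\mathcal T_t(u)=\operatorname{sgn}(u)(|u|-t)_+$, applied to each coordinate. Define
$$K_t(x,x')=\mathbb E_{w\sim N(0,I)}\,\varphi(\mathcal T_t(w)^\top z)\,\varphi(\mathcal T_t(w)^\top z'),\qquad
\hat f_t(x)=K_t(x,X)\big(K_t(X,X)+n\lambda I\big)^{-1}y.\tag{4}$$
A coordinate survives thresholding with probability $p=p(t)=\mathbb P(|N(0,1)|>t)$.

Call $s$ *admissible* for $q$ if $0<s<(q+\alpha)/2$, or if $s=(q+\alpha)/2$ is an integer. For ReLU, every $s\le2$ is admissible for every $q$. Any given $s$ is admissible when $\kappa$ is large enough.

The next lemma splits $K_t$ by interaction order and measures the size of each part.

**Lemma 3.1.** *For $t\ge1$,*
$$K_t=t^{-2\kappa}\sum_{\emptyset\ne S\subset\{0,\dots,d\}}p^{|S|}(1-p)^{d+1-|S|}K_S,\qquad K_S(x,x')=\mathbb E\,\varphi(\zeta^\top z_S)\varphi(\zeta^\top z'_S).\tag{5}$$
*The coordinates of $\zeta$ are i.i.d., with a symmetric density $\pi_t$ satisfying*
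$$\tfrac12e^{-|u|-u^2/2}\le\pi_t(u)\le e^{-|u|}.\tag{6}$$
*Moreover, the following hold uniformly in $x\in[-1,1]^d$, with $C$ independent of $t$.*

*(a) Let $|S|=D+1\ge2$ and $N\ge1$. There are a function space $V_S$ of dimension at most $CN^D$ and elements $\psi_\zeta\in V_S$ such that $\mathbb E(\varphi(\zeta^\top z_S)-\psi_\zeta(x))^2\le CN^{-\alpha}$.*

*(b) Let $S=\{0\}\cup I$ with $I\subset\{1,\dots,d\}$ and $|I|=q$. Let $s$ be admissible and $\|g\|_{C^s}\le1$. For every $L\ge1$ there is a function $g_L$ with $|g_L(x)-g(x_I)|\le CL^{-s}$ and $\|g_L\|_{K_S}^2\le CL^{q+\alpha-2s}$.*

Each additional variable costs a factor $p$ in (5). If $p$ is too large, the high-order terms fit the noise. If $p$ is too small, the low-order terms are barely penalized, and they fit the noise instead. One value of $p$ controls all orders at once. For a resolution $L\ge1$, define $t_L>1$ and $\lambda$ by
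$$p(t_L)=\tfrac14L^{-\alpha/q},\qquad \lambda=t_L^{-2\kappa}L^{-q-2\alpha-\alpha/q}.\tag{7}$$

**Theorem 3.2.** *Let $P$ be any law on $[-1,1]^d$, let $s$ be admissible, let $f^*\in\mathcal F_{s,q}$ and put $M=2^d$. Under (7), for every $t\in[t_L,t_L+1/t_L]$,*
$$\mathbb E\,\|[\hat f_t]_M-f^*\|_2^2\le C\Big(L^{-2s}+\frac{L^q}{n}\Big),$$
*where $C$ depends only on $d,s,\kappa,\sigma$.*

## 4 PROBLEMS OF GRADIENT DESCENT FOR STRUCTURED TARGETS

An estimator is *rotation equivariant* if, for every orthogonal $U$, replacing each $x_i$ by $Ux_i$ turns $\hat f$ into a function with the law of $\hat f(U^\top\cdot)$. GD and stochastic GD are equivariant whenever the first layer is dense and isotropically initialized. This remains true with momentum and an $\ell_2$ penalty, because each update commutes with the rotation.

An estimator is *affine* if $\hat f(x)=b_0(x)+b(x)^\top y$, where $b_0$ and $b$ depend only on the design and on independent randomness. NTK ridge regression and NTK regression with a fixed stopping time are affine and equivariant at every depth.

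**Theorem 4.1.** *Fix $d\ge2$, $s>0$ and $M\ge1$. Let $P$ be uniform on $\mathbb S^{d-1}$, and let the noise be Gaussian with $\sigma>0$. There are $c,C>0$ such that, for all large $n$,*
$$\sup_{f^*(x)=g(x_1),\ \|g\|_{C^s}\le1}\mathbb E\,\|[\hat f]_M-f^*\|_2^2\ \ge\ c\,n^{-\frac{2s}{2s+d-1}}$$
*for each of the following estimators $\hat f$:*

*(a) every affine, rotation-equivariant estimator;*

*(b) the network $f_k$ trained by GD on (2), for every $\lambda\in(0,1]$, $m\ge(n/\lambda)^C$, $\eta\le m^{-2}$ and $k\ge0$.*

The bound also holds without truncation, since truncation can only reduce the error. Part (b) requires a wide network. The next bound has no such restriction.

**Theorem 4.2.** *Let $d$ be even, let $P$ be uniform on $\sqrt d\,\mathbb S^{d-1}$, let the noise be standard Gaussian, and let*
$$f^*(x)=d^{-1/2}\sum_{j=1}^d(-1)^j|x_j|.\tag{8}$$
*There is an absolute constant $c>0$ such that, for all large $d$ and all $n\le cd^2$, every rotation-equivariant estimator satisfies $\mathbb E\|\hat f-f^*\|_2^2\ge c$.*

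## 5 ℓ₂-REGULARIZED RMSPROP AND ADAM FOR NOISY DATA

At large width, the gradient of a hidden weight is dominated by the penalty. GD therefore multiplies all hidden weights by a common factor, and their directions stay isotropic. The update (3) discards the size of the gradient, so every hidden weight moves toward zero at the same speed. Small weights arrive first and stay there.

**Theorem 5.1.** *There is a constant $C$, depending only on $\kappa,\beta_1,\beta_2$, with the following property. Let $T>0$ and $B\ge\max\{2,d,T,1/\lambda\}$. Suppose*
$$m\ge B^C,\qquad \eta\le m^{-2},\qquad 0\le\delta\le m^{-1}.$$
*With probability at least $1-1/m$ over the initialization, the iterates of (3) satisfy the following for every data set with $x_i\in\mathcal X$ and $\|y\|_n\le B$. Writing $t=\eta k$,*
$$\max_{r,j}\big|w_{rj}(k)-\mathcal T_t(w_{rj}(0))\big|\le m^{-1/3}\qquad\text{for } 0\le t\le T,\tag{9}$$
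$$\sup_{x\in\mathcal X}\big|f_k(x)-\hat f_t(x)\big|\le m^{-1/5}\qquad\text{for } m^{-1/3}\le t\le T.\tag{10}$$

By (9), the $\ell_2$ penalty acts on the hidden layer as the proximal map of an $\ell_1$ penalty. By (10), the output layer keeps up with this motion. A single run thus passes through the estimators (4), starting with an isotropic kernel and moving toward lower interaction orders.

Combining Theorems 3.2 and 5.1 gives our main result.

**Theorem 5.2.** *Let $P$ be any law on $[-1,1]^d$, let $s$ be admissible for $q$, and put $M=2^d$. Train the network by (3) with $m\ge n^{C_0}$, $\eta\le m^{-2}$ and $\delta\le m^{-1}$, where $n\ge2$ and $C_0$ depends only on $d,\kappa,\beta_1,\beta_2$.*

*(a) Take $L=n^{1/(2s+q)}$ in (7). For every $k$ with $t_L\le\eta k\le t_L+1/t_L$,*
$$\sup_{f^*\in\mathcal F_{s,q}}\mathbb E\,\|[f_k]_M-f^*\|_2^2\le C\,n^{-\frac{2s}{2s+q}}.$$

*(b) Train one network in this way for each order in $\{1,\dots,d\}$ and each $L\in\{1,2,4,\dots\}\cap[1,n]$. Select the truncated network with the smallest squared error on an independent sample of size $n$. The selected network satisfies the same bound for all admissible $(s,q)$.*

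*In both parts, $C$ depends only on $d,s,\kappa,\sigma$.*

Since $t_L=O(\sqrt{\log n})$, the choice $\eta=m^{-2}$ requires only polynomially many iterations. The theorem covers the spherical design of Theorem 4.1. For $d\ge3$, the two optimizers are therefore separated on the same statistical problem.

**Remark 5.3 (More iterations).** Like the theorem of Hu et al. (2021), Theorem 5.2 concerns a window of iterations. It describes the path of the optimizer and says nothing about minimizers of (2). By (9), continued training eventually erases the hidden layer.

The same mechanism saves a factor of nearly $d$ in the sample size of Theorem 4.2.

**Theorem 5.4.** *Consider the model of Theorem 4.2, with $n\ge d$ and $\kappa=1$. Define $t_*$ by $p(t_*)=n^{-4}/4$, and put $\lambda=t_*^{-2}n^{-5}$. There are constants $C_0,C$, depending only on $\beta_1,\beta_2$, such that the following holds. If $m\ge n^{C_0}$, $\eta\le m^{-2}$, $\delta\le m^{-1}$ and $M=C_0\sqrt{\log n}$, then the iterates of (3) satisfy*
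$$\mathbb E\,\|[f_k]_M-f^*\|_2^2\le C\,\frac{d\log n}{n}\qquad\text{whenever } t_*\le\eta k\le t_*+1/t_*.$$

## 6 CONCLUSION AND DISCUSSION

The nonparametric rate of an overparametrized network is not determined by its architecture, initialization and objective. Under GD, the $\ell_2$ penalty preserves isotropy, and the rate deteriorates with the dimension. Under RMSProp or Adam, it makes the hidden layer sparse, and the network attains the optimal rates for additive and interaction models.

The results have three main limitations. First, the hidden layer is asymptotically independent of the labels, so the gain applies only to structure aligned with the coordinates. Second, we treat one hidden layer, full gradients and a penalty included in the gradient. Mini-batches and AdamW are not covered. Third, we have not optimized the exponent in the width. The experiments of Hu et al. (2021) suggested the question, but they lie outside these assumptions.

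With mini-batches, gradient noise enters $v_k$ and could slow the decay of neurons with large output weights. Whether this makes the sparsity pattern adapt to the labels is an open question.

---

# Supplementary Materials

## A More notation

Let $B$ be as in Theorem 5.1. The notation $\tilde O(\cdot)$ hides a factor $(B\log m)^{C'}$, where $C'$ depends only on $\kappa,\beta_1,\beta_2$. Finitely many such factors occur. We take the exponent in $m\ge B^C$ so large that each is at most $m^{1/100}$.

Let $\mathcal E_1$ be the event that $|w_{rj}(0)|\le3\sqrt{\log m}$ and $\sqrt m|a_r(0)|\le3\sqrt{\log m}$ for all $r,j$. A union bound gives $\mathbb P(\mathcal E_1^c)\le1/(2m)$.

Write $\phi_r(x)=\varphi(w_r^\top z)$. The gradients are
$$\frac{\partial\Phi}{\partial a_r}=\rho^2\lambda a_r+\frac{\rho}{\sqrt m}\langle f-y,\phi_r\rangle_n,\qquad
\frac{\partial\Phi}{\partial w_{rj}}=\rho^2\lambda w_{rj}+\frac{\rho a_r}{\sqrt m}\langle f-y,\varphi'(w_r^\top z)z_j\rangle_n.$$
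Whenever the entries of $W$ are $\tilde O(1)$ and $\|f-y\|_n=\tilde O(\rho)$, it follows that
$$\frac{\partial\Phi}{\partial a_r}=\rho^2\big(\lambda a_r+\tilde O(m^{-1/2})\big),\qquad
\frac{\partial\Phi}{\partial w_{rj}}=\rho^2\big(\lambda w_{rj}+\tilde O(|a_r|m^{-1/2})\big).\tag{11}$$

We pass between estimators as follows. Suppose $f$ and $f'$ differ by at most $m^{-1/5}$ on $\mathcal X$ whenever $\|y\|_n\le B$, outside an event of probability at most $1/m$. By Markov's inequality,
$$\mathbb E\|[f]_M-[f']_M\|_2^2\le m^{-2/5}+4M^2\Big(\frac1m+\frac{\mathbb Ey_1^2}{B^2}\Big).\tag{12}$$
If $B\ge n$, $m\ge n^5$, $M\ge1$ and $\mathbb Ey_1^2=O(1)$, the right side is $O(M^2n^{-2})$.

## B Proof of Lemma 3.1

Condition on the set $S$ of coordinates with $|w_j|>t$. For $j\in S$, the variable $\zeta_j=t\,\mathcal T_t(w_j)$ has density proportional to
$$\exp\big(-|u|-u^2/(2t^2)\big).$$
For $t\ge1$, the integral of this function lies in $[1,2]$. This proves (6). Homogeneity of $\varphi$ then gives (5).

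**Part (a).** Take a $1/N$-net of $\mathbb S^D$ with $O(N^D)$ points. Let $\vartheta=\zeta/\|\zeta\|_2$, let $\vartheta'$ be its nearest net point, and put
$$\psi_\zeta(x)=(\zeta^\top z_S)^\kappa\,\mathbb I\{\vartheta'^\top z_S>0\}.$$
These functions lie in the span of the degree-$\kappa$ monomials in $z_S$ multiplied by the indicators of the net. That span has dimension $O(N^D)$.

The difference $\varphi(\zeta^\top z_S)-\psi_\zeta(x)$ vanishes unless $|\vartheta^\top z_S|\le\|z_S\|_2/N$. In that case its size is at most $(\|\zeta\|_2\|z_S\|_2/N)^\kappa$. For $z_S\neq0$, this band of directions has surface measure $O(1/N)$. By (6), the density of $\zeta$ is at most $e^{-\|\zeta\|_2}$. Integration in polar coordinates bounds the mean squared difference by $CN^{-2\kappa-1}$.

**Part (b).** We use the lifting argument of Bach (2017) and Yang and Zhou (2025). It rests on the following fact (Bach, 2017, Appendix D). On $\mathbb S^q$, the operator
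$$Rc(z)=\int\varphi(\vartheta^\top z)\,c(\vartheta)\,d\vartheta$$
acts on spherical harmonics of degree $l\equiv\kappa+1\pmod 2$ by a nonzero scalar whose modulus is of order $(1+l)^{-(q+\alpha)/2}$.

Multiply $g$ by a smooth, compactly supported cutoff that equals one on $[-1,1]^q$. Define
$$F(z_0,\dots,z_q)=\operatorname{sgn}(z_0)\,z_0^\kappa\,g(z_1/z_0,\dots,z_q/z_0),$$
with $F=0$ when $z_0=0$. This function is positively homogeneous of degree $\kappa$, has parity $(-1)^{\kappa+1}$, and satisfies $F(1,x_I)=g(x_I)$. On $\mathbb S^q$ it vanishes near $\{z_0=0\}$, so its $C^s$ norm there is bounded by a constant.

Jackson's theorem, followed by symmetrization, gives polynomials $F_j$ of degree at most $2^j$ and of the same parity, with $\sup_{\mathbb S^q}|F-F_j|\le C2^{-js}$. Choose $j_0\ge0$ with $L\le2^{j_0}<2L$, and put $c=R^{-1}F_{j_0}$. If $s<(q+\alpha)/2$, applying $R^{-1}$ to $F_0$ and to each difference $F_j-F_{j-1}$ gives
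$$\|c\|_{L_2(\mathbb S^q)}\le C\sum_{j=0}^{j_0}2^{j((q+\alpha)/2-s)}\le CL^{(q+\alpha)/2-s}.$$
If $s=(q+\alpha)/2$ is an integer, then $F$ belongs to the Sobolev space $H^s(\mathbb S^q)$. In that case we take $c=R^{-1}F$, which has bounded $L_2$ norm.

Put $g_L(x)=\int\varphi(\vartheta^\top z_S)c(\vartheta)\,d\vartheta$. By homogeneity, $|g_L(x)-g(x_I)|\le CL^{-s}$ on the cube. In polar coordinates,
$$K_S(x,x')=\int\varphi(\vartheta^\top z_S)\varphi(\vartheta^\top z_S')\,\varpi(\vartheta)\,d\vartheta,$$
and (6) bounds the weight $\varpi$ below by a positive constant. Hence $\|g_L\|_{K_S}^2\le\int c^2/\varpi\le CL^{q+\alpha-2s}$. ∎

## C Proof of Theorem 3.2

The following lemma is proved in Appendix F by the leave-one-out method of Forster and Warmuth (2002) and Mourtada et al. (2021).

**Lemma C.1.** *Let $K(x,x')=\mathbb E\,\phi(x)\phi(x')$ for a random function $\phi$. Let $\psi$ be a random element of a fixed finite-dimensional function space $V$, defined on the same probability space. Put*
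$$\mathcal D=\dim V+\frac2\lambda\sup_{x\in\operatorname{supp}P}\mathbb E(\phi(x)-\psi(x))^2.$$
*Let $\hat f$ be the ridge estimator (4) with kernel $K$. For every $g$ in the RKHS of $K$,*
$$\mathbb E\|[\hat f]_M-[f^*]_M\|_2^2\le4\|g-f^*\|_2^2+4\lambda\|g\|_K^2+(4\sigma^2+8M^2)\frac{\mathcal D}{n}.$$

By (6), for every $t_0\ge1$,
$$\frac{p(t_0+1/t_0)}{p(t_0)}=\int_{|u|>1}\pi_{t_0}(u)\,du\ge c>0.\tag{13}$$
Throughout the stated window we therefore have $t\asymp t_L$ and $p\asymp L^{-\alpha/q}$. Also $1-p\ge3/4$.

**Bias.** Apply Lemma 3.1(b) to each component of $f^*$, and let $g$ be the sum of the approximants. Then $\|g-f^*\|_2^2\le CL^{-2s}$. For a weighted sum of kernels, the squared norm of a sum is at most the sum of the squared norms divided by the weights. So (5) and (7) give
$$\lambda\|g\|_{K_t}^2\le C\lambda\,t^{2\kappa}p^{-(q+1)}L^{q+\alpha-2s}\le CL^{-2s}.$$

**Variance.** Take $\phi(x)=\varphi(\mathcal T_t(w)^\top z)$, and let $S$ be the support of $\mathcal T_t(w)$. If $|S|\le1$, then $\phi$ lies in the span of the functions $\varphi(\pm z_j)$, and we take $\psi=\phi$. If $|S|=D+1\ge2$, we take $\psi=t^{-\kappa}\psi_\zeta$ from Lemma 3.1(a), with $N=L^{q/D}$.

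The sum $V$ of all these spaces has dimension $O(L^q)$. A set $S$ of size $D+1\ge2$ contributes to the second term of $\mathcal D$ at most
$$C\lambda^{-1}t^{-2\kappa}p^{D+1}L^{-\alpha q/D}\ \le\ C\,L^{\,q+\alpha(2-D/q-q/D)}\ \le\ CL^q,$$
because $D/q+q/D\ge2$. Thus $\mathcal D\le CL^q$. Since $[f^*]_M=f^*$, Lemma C.1 completes the proof. ∎

## D Proofs of main theorems in Section 4

### D.1 Proof of Theorem 4.1

We first bound the average risk of any affine estimator under a rotation-invariant prior. We then show that GD is nearly affine.

**Step 1: The prior.** Put $L=n^{1/(2s+d-1)}$ and $A=L^{-s}/2$. Let
$$f^*(x)=A\cos(L\omega^\top x+\xi).$$
Here $\xi$ is uniform on $[0,2\pi]$, and $\omega$ is independent of $\xi$, with a smooth radial density supported in the unit ball.

Each draw is a rotation of some $g(x_1)$ with $\|g\|_{C^s}\le1$. For an equivariant estimator, the supremum in the theorem is therefore at least the average risk under this prior.

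The prior has mean zero and covariance $\Sigma(x,x')=\frac12A^2\chi(L(x-x'))$. The function $\chi$ is a Schwartz function with $|\chi|\le\chi(0)=1$. Its rapid decay gives
$$\int|\chi(L(x-x'))|\,dP(x')\le CL^{-(d-1)}.$$
Since $nL^{-(d-1)}=L^{2s}\gg\log n$, Chernoff's inequality and a union bound apply to the rows of $\Sigma(X,X)$. With probability at least $1/2$, all absolute row sums are at most $CA^2L^{2s}\le C_1$. On this event, $\|\Sigma(X,X)\|_{\rm op}\le C_1$.

**Step 2: Affine estimators.** Condition on such a design, on the test point $x$, and on the internal randomness. Write $\hat f(x)=b_0+b^\top y$. Expectations in this step are over the prior and the noise.

Suppose $(C_1+\sigma^2)\|b\|_2^2\le A^2/8$. Then $\mathbb E(b^\top y)^2\le A^2/8$. Truncation is 1-Lipschitz, so
$$\mathbb E\big([\hat f(x)]_M-f^*(x)\big)^2\ge\tfrac12\,\mathbb E\big([b_0]_M-f^*(x)\big)^2-\frac{A^2}8\ge\frac{A^2}8.$$

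Otherwise, $\sigma\|b\|_2\ge cA$. Given $f^*$, the prediction is Gaussian with standard deviation $\sigma\|b\|_2$. It differs from $f^*(x)$ by at least $cA/2$ with probability at least $1/2$. Since $|f^*|\le A\le M/2$, the truncated prediction then differs from $f^*(x)$ by at least $\min\{cA/2,A\}$.

Every affine estimator therefore has average truncated risk at least $c'A^2$. This proves (a).

**Step 3: GD is nearly affine.** Take $B=n/\lambda$, and work on $\mathcal E_1\cap\{\|y\|_n\le B\}$. Put
$$\gamma=1-\eta\rho^2\lambda,\qquad W^\circ(k)=\gamma^kW(0).$$
Let $G_k$ be the $n\times m$ matrix with entries $\phi_r(x_i)/\sqrt{mn}$ at step $k$. Then
$$a(k+1)=\big(\gamma I-\eta\rho^2G_k^\top G_k\big)a(k)+\eta\rho\,G_k^\top y/\sqrt n.\tag{14}$$

Assume inductively that the entries of $W-W^\circ$ are bounded by one up to step $k$. Then $\|G_j\|_{\rm op}=\tilde O(1)$ for $j\le k$. Since $\eta\rho^2\le1/m$, the matrix in (14) has norm at most $\gamma$. Summing the geometric series gives $\|a(j)\|_2=\tilde O(1)$, and hence $\|f_j-y\|_n=\tilde O(\rho)$.

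The first formula in (11) now reads
$$a_r(j+1)=\gamma a_r(j)+\eta\rho^2\tilde O(m^{-1/2}),$$
so $|a_r(j)|=\tilde O(m^{-1/2})$. The second formula shows in the same way that the entries of $W(k+1)-W^\circ(k+1)$ are $\tilde O(1/m)$. This closes the induction, uniformly in $k$.

Let $a^\circ$ solve (14) with $W^\circ$ in place of $W$, starting from $a(0)$. The two feature matrices differ by $\tilde O(1/m)$ in operator norm. Therefore
$$\|a(k+1)-a^\circ(k+1)\|_2\le\gamma\|a(k)-a^\circ(k)\|_2+\eta\rho^2\tilde O(1/m),$$
which gives $\|a(k)-a^\circ(k)\|_2=\tilde O(1/m)$. It follows that
$$\sup_{\mathcal X}|f_k-f_{W^\circ(k),a^\circ(k)}|=\tilde O(\rho/m)\le m^{-1/5}.$$

The estimator $f_{W^\circ(k),a^\circ(k)}$ is affine. By Step 2 and (12), the average risk of $[f_k]_M$ is at least $c'A^2/2-O(n^{-2})$. GD is equivariant, so Step 1 gives (b). ∎

### D.2 Proof of Theorem 4.2

Put $f_U(x)=f^*(Ux)$ and $\Lambda=\operatorname{diag}((-1)^j)$. An equivariant estimator has the same risk at every $f_U$.

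A positively 1-homogeneous function has the same $L_2$ norm under $P$ as under $N(0,I_d)$. In particular, $\|f_U\|_2^2=1-2/\pi$. Under the Gaussian law, the second Hermite component of $f_U$ is $(2\pi d)^{-1/2}x^\top U^\top\Lambda Ux$. Hence
$$\|f_U-f_{U'}\|_2^2\ge\frac1{\pi d}\|U^\top\Lambda U-U'^\top\Lambda U'\|_F^2.$$

The matrices $U^\top\Lambda U$ are exactly the matrices $2\Pi-I$, where $\Pi$ is an orthogonal projection of rank $d/2$. There are $e^{cd^2}$ such projections at pairwise Frobenius distance at least $c\sqrt d$ (Pajor, 1998). We obtain $e^{cd^2}$ targets whose pairwise $L_2$ distances are bounded below by a constant.

The Kullback–Leibler divergence between any two of the corresponding sample laws is $\frac n2\|f_U-f_{U'}\|_2^2\le2n$. Fano's inequality proves the theorem, after decreasing $c$. ∎

## E Proofs of main theorems in Section 5

We use only two properties of (3): its steps are bounded, and it follows the sign of a slowly varying gradient.

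**Lemma E.1.** *There is a constant $C_\beta$, depending only on $\beta_1,\beta_2$, such that $|u_k|\le C_\beta$. Moreover, suppose that $k\ge h$, that $|g_j|\le\Gamma$ for all $j\le k$, and that $|g_j-g_k|\le\omega$ for $k-h\le j\le k$. Then*
$$\big|\,u_k|g_k|-g_k\big|\le C_\beta\big(\omega+\delta+\Gamma\beta_2^{h/2}\big).$$

### E.1 Proof of Theorem 5.1

We show that the output layer stays small and tracks the ridge solution for the current features. The data then have a negligible effect on the hidden layer, whose motion can be computed directly. The argument does not require the ReLU loss to be smooth in $W$.

**Step 1: The initialization.** Let $\mathcal E_2$ be the event
$$\sup_{t\le T,\ x,x'\in\mathcal X}\Big|\frac1m\sum_r\varphi(\mathcal T_t(w_r(0))^\top z)\,\varphi(\mathcal T_t(w_r(0))^\top z')-K_t(x,x')\Big|=\tilde O(m^{-1/2}).$$
Multiply each summand by the indicator of $\|w_r(0)\|_\infty\le3\sqrt{\log m}$. This changes nothing on $\mathcal E_1$. By Cauchy–Schwarz, it changes the mean by $\tilde O(m^{-2})$.

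The modified summands are bounded by $\tilde O(1)$ and are $\tilde O(1)$-Lipschitz in $(t,x,x')$. A $1/m$-net of these arguments has logarithmic cardinality $\tilde O(1)$. Hoeffding's inequality and a union bound give $\mathbb P(\mathcal E_1\cap\mathcal E_2)\ge1-1/m$. We work on this event.

**Step 2: Crude bounds.** Since $|u_k|\le C_\beta$, all parameters are $\tilde O(1)$ for $\eta k\le T+1$. Each $\phi_r(x)$ is $\tilde O(1)$ and changes by $\tilde O(\eta)$ in one step. Since $\rho\le\sqrt m$, the output is $\tilde O(m)$ and changes by $\tilde O(m\eta)$.

Consequently every gradient coordinate is $\tilde O(m)$. Each $\partial\Phi/\partial a_r$ changes by $\tilde O(m\eta)=\tilde O(1/m)$ in one step. Put
$$h=\lceil4\log m/\log(1/\beta_2)\rceil,$$
so that $\beta_2^{h/2}\le m^{-2}$. For every output weight and every $k\ge h$, Lemma E.1 gives
$$\big|\,u_k|g_k|-g_k\big|\le\omega_a,\qquad \omega_a=\tilde O(1/m).\tag{15}$$

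**Step 3: The output layer stays small.** Define
$$J(W,a)=\tfrac12\|y-f_{W,a}\|_n^2+\tfrac12\rho^2\lambda\|a\|_2^2,\qquad J^*(W)=\min_aJ(W,a)\le B^2/2.$$
Put $\Delta_k=J(W(k),a(k))-J^*(W(k))$. On $\mathcal E_1$ we have $\Delta_0=\tilde O(\rho^2)$. Assume inductively that
$$\Delta_j\le\Delta_0+1\qquad\text{for all } j\le k.\tag{16}$$
Then $\|f_j-y\|_n=\tilde O(\rho)$, so (11) applies.

By (11) and (15), there is a level $a_{\max}=\tilde O(m^{-1/2})$ with the following property. If $h\le j\le k$ and $|a_r(j)|>a_{\max}$, then the gradient has the sign of $a_r(j)$ and modulus above $\omega_a$. The step therefore points toward zero.

Every step has length at most $C_\beta\eta$, and $|a_r(0)|=\tilde O(m^{-1/2})$. Hence, for $j\le k$,
$$\|a(j)\|_\infty=\tilde O(m^{-1/2}),\qquad \|\nabla_aJ(W(j),a(j))\|_\infty=\tilde O(\rho^2m^{-1/2}).\tag{17}$$

**Step 4: The output layer tracks the ridge solution.** For fixed $W$, the function $J$ is quadratic in $a$. Its Hessian lies between $\rho^2\lambda I$ and $\tilde O(\rho^2)I$.

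Let $\mathbf g$ and $\mathbf u$ be the gradient and the normalized step of the output layer at step $j$. Strong convexity gives $\|\mathbf g\|_2^2\ge2\rho^2\lambda\Delta_j$. Combining $\|\mathbf g\|_2^2\le\|\mathbf g\|_1\|\mathbf g\|_\infty$ with (17), we obtain
$$\|\mathbf g\|_1\ge\sqrt m\,\Delta_j/Q_0,\qquad Q_0=\tilde O(1).$$

For $j\ge h$, inequality (15) gives $\langle\mathbf g,\mathbf u\rangle\ge\|\mathbf g\|_1-m\omega_a$. The second-order term of the step is $\tilde O(\rho^2\eta^2m)=\tilde O(\eta)$. Therefore
$$J(W(j),a(j+1))\le J(W(j),a(j))-\eta\sqrt m\,\Delta_j/Q_0+\tilde O(\eta).\tag{18}$$
For $j<h$, the bound (17) shows that this step increases $J$ by at most $\tilde O(\eta\rho^2\sqrt m)=\tilde O(m^{-1/2})$.

Next consider the step in $W$. For any $a$, we have $\rho\|a\|_2\le\sqrt{2J/\lambda}$. Changing every feature by $\tilde O(\eta)$ thus changes the output by $\tilde O(\eta\sqrt J)$, and changes $J$ by $\tilde O(\eta J)$. Applied to the minimizers at both values of $W$, this also shows that $J^*$ changes by $\tilde O(\eta)$.

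The step in $W$ therefore adds at most $\tilde O(\eta)(1+\Delta_j)$ to the gap. The part proportional to $\Delta_j$ is absorbed by the negative term in (18). So there is $Q=\tilde O(1)$, with $Q\ge1$, such that
$$\Delta_{j+1}\le(1-\eta\sqrt m/Q)\,\Delta_j+\eta Q\qquad\text{for } h\le j\le k.$$
The first $h$ steps increase the gap by $\tilde O(m^{-1/2})\le1/2$ in total. Iterating, we find for $j\le k+1$ that
$$\Delta_j\le\big(\Delta_0+\tfrac12\big)e^{-\eta\sqrt m\,(j-h)_+/Q}+Q^2m^{-1/2}.\tag{19}$$
The right side is at most $\Delta_0+1$. This closes the induction (16), so (17) and (19) hold throughout the run.

**Step 5: The hidden layer is soft-thresholded.** Fix a hidden weight $w$. By (11) and (17), its gradient is
$$g_k=\rho^2\big(\lambda w(k)+\tilde O(1/m)\big).$$
Over $h$ steps it varies by $\tilde O(\rho^2/m)$. Lemma E.1 gives, for $k\ge h$,
$$\big|\,u_k|w(k)|-w(k)\big|=\tilde O(1/m).$$
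Thus $u_k=\operatorname{sgn}w(k)+\tilde O(m^{-1/2})$ whenever $|w(k)|\ge m^{-1/2}$.

The first $h$ steps move $w$ by $\tilde O(\eta)$. After that, $|w|$ decreases by $\eta(1+\tilde O(m^{-1/2}))$ per step until it falls below $m^{-1/2}$. From then on it stays below $m^{-1/2}+C_\beta\eta$. Hence
$$|w(k)-\mathcal T_{\eta k}(w(0))|=\tilde O(m^{-1/2}),\tag{20}$$
which proves (9).

**Step 6: The predictions.** Let $t=\eta k\ge m^{-1/3}$, and let $a^*$ minimize $J(W(k),\cdot)$. By (19), $\Delta_k=\tilde O(m^{-1/2})$. Strong convexity gives $\rho\|a(k)-a^*\|_2=\tilde O(m^{-1/4})$, and so
$$\sup_{\mathcal X}|f_k-f_{W(k),a^*}|=\tilde O(m^{-1/4}).$$

The function $f_{W(k),a^*}$ is the ridge estimator for the kernel $\tilde K(x,x')=m^{-1}\sum_r\phi_r(x)\phi_r(x')$. By (20) and $\mathcal E_2$, we have $e:=\sup|\tilde K-K_t|=\tilde O(m^{-1/2})$.

Let $c$ and $\tilde c$ be the coefficient vectors in (4) for the kernels $K_t$ and $\tilde K$. The resolvent identity gives
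$$\|c\|_2\le\frac{B}{\sqrt n\,\lambda},\qquad \|c-\tilde c\|_2\le\frac{eB}{\sqrt n\,\lambda^2}.$$
Both kernels are $\tilde O(1)$, so the two ridge estimators differ uniformly by $\tilde O(e)$. The total error is $\tilde O(m^{-1/4})\le m^{-1/5}$, which proves (10). ∎

### E.2 Proof of Theorem 5.2

For $1\le L\le n$, both $1/\lambda$ and $T=t_L+1$ are bounded by a fixed power of $n$. Apply Theorem 5.1 with $B=\max\{n,d,T,1/\lambda\}$. Theorem 3.2 and (12) give
$$\mathbb E\|[f_k]_M-f^*\|_2^2\le C\big(L^{-2s}+L^q/n\big).\tag{21}$$
The choice $L=n^{1/(2s+q)}$ proves (a).

For (b), condition on the trained networks. Let $e_1,\dots,e_N$ be their truncations minus $f^*$, where $N=O(\log n)$.

Up to a term common to all candidates, the validation error of candidate $j$ is the sample mean of $e_j(x)^2-2\epsilon e_j(x)$. Write this mean as $\|e_j\|_2^2+Z_j$. Since $|e_j|\le2M$,
$$\mathbb EZ_j^2\le4(M^2+\sigma^2)\|e_j\|_2^2/n.$$
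Put $Z=\max_j|Z_j|/\|e_j\|_2$, with $0/0=0$. Then $\mathbb EZ^2\le CN/n$.

For every $j$, the selected index $\hat\jmath$ satisfies
$$\|e_{\hat\jmath}\|_2^2-\|e_j\|_2^2\le Z\big(\|e_{\hat\jmath}\|_2+\|e_j\|_2\big),$$
and hence $\|e_{\hat\jmath}\|_2\le\|e_j\|_2+Z$. Take the candidate with the true order $q$ and with $L$ within a factor two of $n^{1/(2s+q)}$. By (21), the risk is at most $Cn^{-2s/(2s+q)}+C(\log n)/n$. The second term is of smaller order. ∎

### E.3 Proof of Theorem 5.4

All constants in this proof are independent of $d$. Put $t=\eta k$. By (13), we have $t\asymp t_*$ and $p\asymp n^{-4}$. Also $(1-p)^d\ge1/2$.

**Bias.** For a single coordinate $j\ge1$,
$$K_{\{j\}}(x,x')=\tfrac12\,\mathbb E\zeta^2\,\big(\varphi(x_j)\varphi(x_j')+\varphi(-x_j)\varphi(-x_j')\big),$$
and $\mathbb E\zeta^2\asymp1$ by (6). The target (8) is a combination of the functions $\varphi(\pm x_j)$, with squared coefficients summing to two. Hence
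$$\lambda\|f^*\|_{K_t}^2\le C\lambda t^2/p\le C/n.$$

**Variance.** Let $V$ be the span of the functions $\varphi(\pm z_j)$. In Lemma C.1, take $\psi=\phi$ if at most one coordinate survives, and $\psi=0$ otherwise. Each coordinate has $\mathbb E\,\mathcal T_t(w_j)^2\le Cp/t^2$. Independently of it, some other coordinate survives with probability at most $dp$. Since $\|z\|_2^2=d+1$,
$$\mathbb E(\phi(x)-\psi(x))^2\le(d+1)\,\mathbb E\big[\|\mathcal T_t(w)\|_2^2\,\mathbb I\{|S|\ge2\}\big]\le Cd^3p^2/t^2\le C\lambda.$$
Thus $\mathcal D\le Cd$. Lemma C.1 with $g=f^*$ gives
$$\mathbb E\|[\hat f_t]_M-[f^*]_M\|_2^2\le CM^2d/n.$$

**Truncation.** The target is 1-Lipschitz and has mean zero. Concentration on the sphere gives $P(|f^*|>u)\le2e^{-cu^2}$. Hence $\|[f^*]_M-f^*\|_2^2\le C/n$ when $C_0$ is large enough.

Finally, apply Theorem 5.1 and (12) with $B=\max\{n,t_*+1,1/\lambda\}$. ∎

## F Proof of lemmas in the Appendix

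### F.1 Proof of Lemma C.1

Draw $n+1$ observations, and let $\hat f^{-i}$ be the estimator computed without the $i$-th. By exchangeability, the risk to be bounded equals
$$\frac1{n+1}\sum_{i=1}^{n+1}\mathbb E\big([\hat f^{-i}(x_i)]_M-[f^*(x_i)]_M\big)^2.\tag{22}$$

Let $\mathbf K$ be the kernel matrix of all $n+1$ points. Put $H=\mathbf K(\mathbf K+n\lambda I)^{-1}$ and $\mathbf f=(f^*(x_i))_i$. Replacing $y_i$ by $\hat f^{-i}(x_i)$ makes $\hat f^{-i}$ the ridge fit to all $n+1$ points. Therefore
$$\hat f^{-i}(x_i)-f^*(x_i)=\frac{((H-I)\mathbf f)_i+\sum_{j\ne i}H_{ij}\epsilon_j}{1-H_{ii}}.$$

Condition on the design. At most $2\operatorname{tr}H$ indices have $H_{ii}>1/2$, and each contributes at most $4M^2$ to the sum in (22). The other indices together contribute at most
$$4\|(H-I)\mathbf f\|_2^2+4\sigma^2\operatorname{tr}H^2.$$
We have $\operatorname{tr}H^2\le\operatorname{tr}H$. Since $H\mathbf f$ is the ridge fit to the noiseless labels,
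$$\|(H-I)\mathbf f\|_2^2\le\sum_i(g(x_i)-f^*(x_i))^2+n\lambda\|g\|_K^2.$$

It remains to bound the trace. Let $\Pi$ be the orthogonal projection onto the vectors of values of functions in $V$. Since $H\preceq I$ and $H\preceq\mathbf K/(n\lambda)$,
$$\operatorname{tr}H\le\dim V+\frac{\operatorname{tr}\big((I-\Pi)\mathbf K(I-\Pi)\big)}{n\lambda}
\le\dim V+\frac{\sum_i\mathbb E(\phi(x_i)-\psi(x_i))^2}{n\lambda}\le\mathcal D.$$
Substituting these bounds into (22) and averaging over the design proves the lemma. ∎

### F.2 Proof of Lemma E.1

Without the bias corrections, Cauchy–Schwarz gives
$$|\bar g_k|\le(1-\beta_1)\Big(1-\frac{\beta_1^2}{\beta_2}\Big)^{-1/2}\Big(\frac{v_k}{1-\beta_2}\Big)^{1/2}.$$
The correction factors lie in $[1-\beta_i,1]$. Thus $u_k$ is bounded in both versions.

In both versions, $\bar g_k$ and $v_k$ are convex combinations of the $g_j$ and of the $g_j^2$, respectively. In the uncorrected version, the missing weight is placed on a zero gradient. The total weight outside the last $h+1$ steps is at most $\beta_1^{h+1}$ for $\bar g_k$, and at most $\beta_2^{h+1}$ for $v_k$.

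The triangle inequality in the corresponding weighted norms, together with $\beta_1\le\beta_2^{1/2}$, gives
$$|\bar g_k-g_k|\le\omega+2\Gamma\beta_2^{h/2},\qquad \big|\sqrt{v_k}-|g_k|\big|\le\omega+2\Gamma\beta_2^{h/2}.$$
The claim now follows from the identity
$$u_k|g_k|-g_k=u_k\big(|g_k|-\sqrt{v_k}-\delta\big)+(\bar g_k-g_k),$$
after enlarging $C_\beta$. ∎
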